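# No poly(A, H)·√(dK) Regret for Linear-Q MDPs without a Simulator, Even with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov Decision Processes (MDPs) with $A$ actions and horizon $H$ in which every policy has a Q-function that is linear in known $d$-dimensional features. With a transition simulator, Dai et al. (2023) attain regret $\tilde O(H^3\sqrt{AdK})$ and $\tilde O(H^3\sqrt{dK})$ over $K$ episodes of adversarial losses. This paper shows that neither bound is attainable without the simulator, and that no polynomial factor in $A$ and $H$ restores them. For large $H$ and $d\ge A^H$, every simulator-free algorithm suffers linear regret for $d\cdot A^{\Omega(H^{1/3})}$ episodes, even if the loss is fixed and known. Two actions suffice: with $H=\lfloor\log_2 d\rfloor$, this is $d\cdot 2^{\Omega((\log d)^{1/3})}$ episodes. Importance weighting attains $\tilde O(\sqrt{H^3A^HdK})$, so the price of a simulator-free $\sqrt{dK}$ rate is $A^{H^{\Theta(1)}}$. The construction cancels the information that linearity forces an MDP to leak, using hidden memory stored only in states where no action matters.

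## 1 Introduction

A linear-Q MDP restricts the Q-functions of all policies but does not directly restrict the transition. For adversarial losses and bandit feedback, Dai et al. (2023) give two algorithms in this model. One uses the log-barrier regularizer and has regret $\tilde O(H^3\sqrt{AdK})$. The other uses a magnitude-reduced estimator and has regret $\tilde O(H^3\sqrt{dK})$, which is optimal in $d$ and $K$. Both call a simulator for free. When that paper drops the simulator, it specializes to linear MDPs and returns to the log-barrier, accepting a polynomial factor in $A$.

Weisz et al. (2023) later showed that linear-Q MDPs with a fixed loss can be learned from polynomially many episodes with no simulator. The simulator might therefore be only a convenience, which suggests the following question:

***Can a learner without a simulator keep the $\sqrt{dK}$ rate by paying a polynomial in $A$ and $H$?***

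We show that it cannot (Theorem 3.1). The failure occurs with two actions and logarithmic horizon. For any given power of $A$, it also occurs at a constant horizon. The loss in our instances is fixed and known, so the result covers full-information feedback as well.

**Table 1: Our lower bound and the closest upper bounds for linear-Q MDPs.**

| Source | Loss | Simulator | Result |
|---|---|---|---|
| Dai et al. (2023), Algorithm 1 | adversarial | yes | regret $\tilde O(H^3\sqrt{AdK})$ |
| Dai et al. (2023), Algorithm 2 | adversarial | yes | regret $\tilde O(H^3\sqrt{dK})$ |
| Weisz et al. (2023) | fixed | no | $\tilde O(d^7H^{11}/\epsilon^2)$ samples |
| Importance weighting (Proposition 4.1) | adversarial | no | regret $\tilde O(\sqrt{H^3A^HdK})$ |
| **Theorem 3.1** ($d\ge A^H$, large $H$) | fixed, known | no | regret $\Omega(\min\{K,\ dA^{\Omega(H^{1/3})}\})$ |

The main difficulty is the small number of actions. Hiding one decision costs the learner a factor of about $A$, which the log-barrier bound already allows. We hide $J$ consecutive decisions at once, for any $J$, and obtain a factor $A^{J-1}$.

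### 1.1 Related Work

**Linear-Q MDPs.** Simulator-based algorithms appear in Du et al. (2020), Lattimore et al. (2020), Luo et al. (2021) and Weisz et al. (2022). Simulator-free algorithms for stochastic losses are due to Weisz et al. (2023) and Mhammedi (2025). Ke et al. (2026) obtain regret $\tilde O(dH^3\sqrt K)$ under deterministic transitions. For adversarial *linear* MDPs, $\sqrt K$ regret is now known without a simulator (Liu et al., 2024), also in polynomial time (Liu et al., 2026; Levy et al., 2026).

**Lower Bounds.** The known $\Omega(d^2)$ sample complexity bounds, such as that of Weisz et al. (2022), use exponentially many actions. They are consistent with regret $\mathrm{poly}(H)\sqrt{dK\log A}$. The exponential bounds of Du et al. (2020) and Wang et al. (2021) assume, respectively, only approximate linearity and only a linear optimal Q-function. We know of no published lower bound that excludes $\mathrm{poly}(A,H)\sqrt{dK}$ regret under exact linearity for all policies.

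**Techniques.** Weisz et al. (2023) observed that linear-Q MDPs differ from linear MDPs through states where all actions have equal value. Our decoys are such states. Nearly orthogonal features that leak probability appear in Wang et al. (2021). Hiding a latent variable behind random observations follows Sekhari et al. (2021) and Foster et al. (2022). Combination locks are standard (Krishnamurthy et al., 2016), and the proof is organized as a sequence of games (Bellare and Rogaway, 2006). The new ingredients are the cancellation of leaks by hidden tags and the argument that removes the secrets one layer at a time.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e_i$ for a standard basis vector. The notation $\tilde O$ hides polylogarithmic factors in $A,H,d,K$.

**No-Regret Learning in MDPs.** The states are split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and each transition advances one layer. All state spaces here are finite. Episode $k$ has a loss $\ell_k(s,a)\in[0,1]$, and $V_k^\pi,Q_k^\pi$ denote the expected remaining loss of policy $\pi$. A learner playing $\pi_1,\dots,\pi_K$ has regret

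$$\mathcal R_K=\mathbb E\sum_{k=1}^K V_k^{\pi_k}(s_1)-\min_\pi\sum_{k=1}^K V_k^\pi(s_1).$$

We omit $k$ when the loss is fixed. A *simulator* returns a next state for any requested pair $(s,a)$. A *simulator-free* learner sees only its own episodes. In the lower bound it may use its entire history at every step, with unlimited computation.

**Definition 2.1** (Luo et al., 2021; Dai et al., 2023). An MDP is *linear-Q* if there are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$ such that, for all $k,h,\pi$, some $\theta$ with $\|\theta\|_2\le\sqrt dH$ satisfies $Q_k^\pi(s,a)=\langle\phi(s,a),\theta\rangle$ for all $s\in\mathcal S_h$ and all $a$. It is a *linear MDP* if the transition probabilities are also linear in $\phi(s,a)$.

## 3 Superpolynomial Dependency on $A$ and $H$ via Hidden Tags

**Theorem 3.1.** Let $A\ge2$ and $J\ge1$ be integers, and let $H\ge10^4J^3$ and $d\ge A^{10^4J^3}$. There is a finite family of linear-Q MDPs with these parameters, sharing the same states, features and fixed loss, with the following property. For every $K$, every simulator-free learner has

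$$\mathcal R_K\ge\frac34\min\Big\{K,\ \frac{dA^{J-1}}{64}\Big\}$$

on some member of the family.

We have not optimized the constants.

**Corollary 3.2.** Fix an integer $c\ge1$. For simulator-free learning in linear-Q MDPs:

1. Regret $O((H\log(dK))^c\sqrt{dK})$ is impossible even when $A=2$.
2. There are $H$ and $\alpha>0$, depending only on $c$, for which regret $\tilde O(A^c\sqrt{d^{1+\alpha}K})$ is impossible.
3. Any bound $\tilde O(\sqrt{F(A,H)\,dK})$ has $F(A,H)\ge A^{\Omega(H^{1/3})}$ for large $H$.

*Proof.* Take $J=\lfloor(H/10^4)^{1/3}\rfloor$, $d=A^H$ and $K=\lceil dA^{J-1}/64\rceil$. Then $\mathcal R_K^2/(dK)\ge A^{J-1}/256$ and $\log(dK)=O(H\log A)$, which gives claims 1 and 3. For claim 2, take $J=2c+3$, $H=10^4J^3$ and $\alpha=1/H$. Then $A^{2c}d^\alpha=A^{J-2}$, and we let $A\to\infty$. ∎

### 3.1 The Construction

To reach the goal, the learner should choose a secret leaf of a tree, pick a secret word from each of $J$ menus, and then open a combination lock. A learner who guesses at the menus gets from the secret leaf to a lock with probability $A^{-J}$. Every other leaf leads to decoy locks at the same rate.

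Linearity creates an obstacle. A word that shares a symbol with a secret word must sometimes lead to the secret branch too. These leaks could reveal the secrets, starting from the last menu and moving backward. We cancel each leak by lowering the later probability of a decoy lock.

**Parameters.** Set

$$t=A^J,\quad \Gamma=t^{12},\quad b_h=\Gamma^{3h^2}\ \ (0\le h\le J+1),\quad b=b_{J+1},\quad q=b^3,$$

$$D=qt,\quad K_0=Dt,\quad g=\log_AD,\quad L=20g,\quad N=JK_0^2b.$$

For $\tau\in\{0,\dots,J\}$, let $y_\tau=(1-A^{\tau-J})/(t-1)$. Then $y_0=1/t$, $y_J=0$, $y_\tau\le2/t$, and

$$\frac1t\,A^{h-J}+\Big(1-\frac1t\Big)y_h=\frac1t\qquad\text{for all }h\in[J].\tag{1}$$

**States and loss.** The layers form four consecutive groups.

- *Tree.* The first $g$ layers form a complete $A$-ary tree. The actions taken there select a *leaf* in $[D]$.
- *Menus.* The next $J$ layers are *stages* $1,\dots,J$. A *word* is an element of $[q]^t$. A *menu* $x=(x^1,\dots,x^A)$ has one word per action. A state consists of a menu and a *label* in $[N]\times\mathbb Z_{J+1}$.
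- *Corridors.* The next $L$ layers each have states $[D]\cup\{\bot\}$. State $i$ means "inside corridor $i$". The first of these layers is stage $J+1$.
- *Last layer.* Its states are $\mathrm{goal}$ and $\bot$. The loss is $1$ at this last $\bot$ and $0$ everywhere else.

**Features.** At a state $s$ with menu $x$, let

$$\phi(s,a)=\frac1t\sum_{p=1}^t e_{(p,\,x^a_p)}.$$

This uses $tq=D$ coordinates. In all other layers the features are one-hot in $(s,a)$, except that all actions at $\bot$ share one coordinate. Dimension $d_0=AD+1$ suffices.

**Secrets.** The following are drawn independently and uniformly:

- a leaf $r^*$;
- words $z_{h,1},\dots,z_{h,b_h}$ for each $h\in[J]$;
- *good* corridors $z_{J+1,1},\dots,z_{J+1,b}\in[D]$;
- a combination $c_i\in[A]^L$ for each corridor $i$;
- a function $f_h:[N]\to\mathbb Z_{J+1}$ for each $h\in[J]$.

A stage-$h$ state with label $(u,u')$ has *tag* $u'-f_h(u)\in\{0,\dots,J\}$. To give a state tag $\tau$, we draw $u$ uniformly and set $u'=f_h(u)+\tau$.

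For a word $z$, define

$$w_h(z)=\frac1t\big|\{p\in[t]:z_p=(z_{h,j})_p\text{ for some }j\}\big|.$$

A state at stage $h\le J$ is *quiet* if $w_h$ vanishes on its whole menu. A state at stage $J+1$ is quiet unless it is a good corridor.

**Transitions.** For $h\le J$, define two kinds of distributions on stage $h$.

- $\mathsf{Real}_h$: draw a uniform menu and overwrite a uniform slot with $z_{h,j}$ for a uniform $j$. Give the state tag $0$.
- $\mathsf{Back}_h(\tau)$: draw a uniform menu. Give the state tag $\tau$ if it is quiet, and tag $0$ otherwise.

At stage $J+1$ they are defined as follows.

- $\mathsf{Real}_{J+1}$: enter corridor $z_{J+1,j}$ for a uniform $j$.
- $\mathsf{Back}_{J+1}(\tau)$: draw a uniform corridor. Enter it with probability $y_\tau$ if it is quiet, and $y_0$ otherwise. If it is not entered, go to $\bot$.

The leaf $r^*$ leads to $\mathsf{Real}_1$, and every other leaf leads to $\mathsf{Back}_1(0)$. At a stage-$h$ state with menu $x$ and tag $\tau$, action $a$ leads to

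$$w_h(x^a)\,\mathsf{Real}_{h+1}+(1-w_h(x^a))\,\mathsf{Back}_{h+1}(\tau'),\tag{2}$$

where

$$\tau'=\begin{cases}J&\text{if }w_h(x^{a'})=1\text{ for some }a',\\ h&\text{otherwise, if }w_h(x^a)>0,\\ \tau&\text{otherwise.}\end{cases}$$

In corridor $i$, the learner advances by playing the next symbol of $c_i$. Any other action leads to $\bot$, which is absorbing. The learner *passes* the corridor if it plays all $L$ symbols in one visit. It then reaches the goal if the corridor is good, and $\bot$ otherwise.

### 3.2 Linearity and Hardness

**Lemma 3.3.** For every choice of the secrets, the MDP is linear-Q with parameters in $[0,1]^{d_0}$, and its optimal value is $0$.

*Proof.* All Q-values lie in $[0,1]$, and $Q^\pi(\bot,a)$ does not depend on $a$. The claim is therefore immediate outside the menu layers.

Fix $\pi$. We show by backward induction that all quiet states of a stage have the same value. At stage $J+1$ this value is $1$.

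Assume the claim at stage $h+1$. The distributions $\mathsf{Back}_{h+1}(\tau)$ give each non-quiet state a probability that does not depend on $\tau$. Hence the mean of $V^\pi$ under $\mathsf{Back}_{h+1}(\tau)$ is a number $v_0$ independent of $\tau$. Let $v_1$ be its mean under $\mathsf{Real}_{h+1}$. By (2),

$$Q^\pi(s,a)=w_h(x^a)v_1+(1-w_h(x^a))v_0=\langle\phi(s,a),\theta\rangle,$$

where $\theta_{(p,\sigma)}=v_1$ if $\sigma=(z_{h,j})_p$ for some $j$, and $\theta_{(p,\sigma)}=v_0$ otherwise. Every quiet state at stage $h$ has value $v_0$, which completes the induction.

Finally, choosing $r^*$, then a secret word in each menu, and then the correct combination reaches the goal surely. ∎

**Lemma 3.4.** With random secrets, any simulator-free learner reaches the goal within $K_0$ episodes with probability at most $1/8$.

The full proofs of Lemma 3.4 and Theorem 3.1 are in Appendix A.

*Proof Sketch.* Each corridor is visited only $O(\log D)$ times, so none is passed, and the learner cannot tell good corridors from decoys.

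Plays of $r^*$ display some secret words at stage 1. These words cause leaks, which display secret words at stage 2, and so on. Call the words in this cascade *primary*. Their number grows by at most a factor $\Gamma$ per stage. The lists of secret words grow much faster, so each primary word is displayed at most once.

We now remove the primary words from the last stage to the first. Suppose those after stage $h$ have been replaced by fresh random words. A leak caused by a primary word at stage $h$ then ends in a corridor with probability exactly $1/t$, by (1). This is the same as when there is no leak. Primary words at stage $h$ thus have no effect beyond their single display, and can be replaced by fresh words too. At the end, nothing the learner sees depends on $r^*$. ∎

## 4 Upper Bounds for Comparison

The next proposition shows that each feature of the setting is needed. Its three parts adapt known methods and are proved in Appendix B.

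**Proposition 4.1.** Let $\epsilon\in(0,1]$.

1. In adversarial linear-Q MDPs with bandit feedback, a simulator-free algorithm attains $\mathcal R_K=\tilde O(\sqrt{H^3A^HdK})$.
2. In a linear-Q MDP with a fixed known loss, $\tilde O(dH^6/\epsilon^2)$ simulator calls yield a policy with expected suboptimality at most $\epsilon$.
3. In a linear MDP with a fixed loss, $O(dH^{11}\log A/\epsilon^5)$ episodes yield such a policy without a simulator.

By part 1, the best factor $F(A,H)$ in Corollary 3.2 lies between $A^{\Omega(H^{1/3})}$ and $H^3A^H$. By part 2, the separation persists when every simulator call is counted. By part 3, it does not arise from online access alone.

## 5 Conclusion

Without a simulator, neither linear-Q guarantee of Dai et al. (2023) can be matched, even with two actions and an additional polynomial factor in $A$ and $H$.

Our bound concerns the number of episodes before learning begins. It does not exclude regret $\mathrm{poly}(H)\sqrt{dK\log A}$ plus an additive $\mathrm{poly}(d,H)$ term. We leave open the exact exponent of $H$ in $F(A,H)$, and whether $d^{1+o(1)}\mathrm{poly}(H)$ episodes suffice with two actions.

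# Supplementary Materials

## A Omitted Proofs in Section 3 (Lower Bound)

### A.1 Proof of Main Theorem

*Proof of Theorem 3.1.* We have $g=J(108(J+1)^2+1)\le433J^3$. The construction therefore has $21g+J+1<H$ layers, and $d_0\le2AD\le d$.

Take $C=\lfloor d/d_0\rfloor$ copies with independent secrets, using disjoint blocks of feature coordinates. Prepend single-state layers with feature $e_1$ to reach horizon $H$. The last of these moves to the root of a uniformly random copy. By Lemma 3.3, the result is linear-Q with parameters in $[0,1]^d$ and optimal value $0$.

Fix an episode $k\le CK_0/8$. By Markov's inequality, its copy has had at least $K_0$ earlier visits with probability at most $1/8$. Condition on any sequence of copies for which this does not happen, and treat the other copies as part of the learner's randomness. Lemma 3.4 bounds the probability of reaching the goal in episode $k$ by $1/8$. Thus episode $k$ has expected loss at least $3/4$.

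Since $C\ge d/(4AD)$, we have $\lfloor CK_0/8\rfloor\ge dA^{J-1}/64$. Sum over episodes and choose secrets for which the regret is at least its average. ∎

### A.2 Reduction to an Ideal Game

The rest of Appendix A proves Lemma 3.4. All games last $K_0$ episodes. We use $A\le t$, $2J\le t$ and $b\ge t^{144}$. For $h\in[J+1]$, put

$$n_h=\Gamma^h,\qquad m_h=\Gamma b_{h-1},\qquad\text{so that}\quad n_h\le m_h\le b_h.$$

Let $\mathcal E$ be the event that the learner passes some corridor or plays $r^*$ more than $n_1$ times. Reaching the goal implies $\mathcal E$.

We make two modifications: every corridor ends in $\bot$, and $r^*$ acts as an ordinary leaf after its first $n_1$ plays. Neither has any effect until $\mathcal E$ has occurred, so $\Pr(\mathcal E)$ is unchanged. Call the result the *capped game*.

The *outcome* of a game consists of $r^*$, the combinations, and all the learner's observations and actions. It determines $\mathcal E$. The *distance* between two games is the total variation distance between their outcomes.

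**Fresh objects and hits.** For each episode $k$, draw in advance uniform menus $X_{k,1},\dots,X_{k,J}$, a uniform corridor $X_{k,J+1}$, and a uniform $\xi_k\in[0,1]$. These supply the uniform menus and corridors in $\mathsf{Real}$ and $\mathsf{Back}$. "Enter with probability $y$" means entering if $\xi_k\le y$.

A *hit* of episode $k$ at stage $h\le J$ is a triple $(a,p,j)$ with $(X^a_{k,h})_p=(z_{h,j})_p$. A hit at stage $J+1$ is an index $j$ with $X_{k,J+1}=z_{J+1,j}$. Hits are defined by the fresh objects, whether or not these are shown.

**Lemma A.1.** Let $\delta=t^8/b$ and $\delta'=2t^{-7}$. In every game below:

1. With probability at least $1-\delta$, no episode has two hits.
2. With probability at least $1-\delta$, none of the first $n_1$ episodes that play $r^*$ has a hit.
3. With probability at least $1-\delta'$, each stage $h\le J$ has at most $(\Gamma-1)b_h$ hits over all episodes, and at most $(\Gamma-1)n_h$ of these have index $j\le n_h$.

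*Proof.* An episode has at most $2JAtb\le t^3b$ potential hits. Each has probability at most $1/q$, even given the secrets, and any two are independent. Put $\lambda=t^3b/q=t^3/b^2$.

The failure probability in part 1 is at most $K_0\lambda^2=\delta$. The leaf is chosen before the episode's fresh objects are shown, so that in part 2 is at most $n_1\lambda\le\delta$.

For part 3, each secret word has $K_0At/q=At^3$ hits in expectation. Markov's inequality and a union bound give failure probability at most $2JAt^3/(\Gamma-1)\le\delta'$. ∎

**The ideal game $\mathsf F_0$.** Labels are independent and uniform. Two words *touch* if they agree in some position. An episode is in one of three modes.

- *Coasting with parameter $y$.* Show the remaining fresh menus, then enter $X_{k,J+1}$ with probability $y$.
- *Running.* At stage $h\le J$, show $X_{k,h}$ with a uniform slot overwritten by $z_{h,j}$, for a uniform $j$. If the learner plays that slot, keep running. Otherwise, coast with parameter $0$. At stage $J+1$, enter $z_{J+1,j}$ for a uniform $j$.
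- *Idle.* Behave as when coasting with parameter $1/t$, unless the word played at some stage $h$ touches a secret word of that stage. In that case, start a run at stage $h+1$ with probability $1/t$, and otherwise coast with parameter $y_h$.

The first $n_1$ episodes that play $r^*$ start running at stage 1. All others start idle.

**Lemma A.2.** The capped game is within distance $1/b+2\delta$ of $\mathsf F_0$.

*Proof.* Draw the values of $f_h$ only when needed. Until a first label coordinate $u$ repeats within a stage, the labels are uniform and independent of the tags and menus. A repetition has probability at most $JK_0^2/N=1/b$. At that cost we may make the labels independent and keep the tags as hidden variables.

Now couple the two games using the same random choices, and suppose the events in Lemma A.1(1) and (2) hold. Each episode falls into one of three cases.

- *It starts in $\mathsf{Real}_1$.* It has no hits. Each overwritten word has $w_h=1$ and every other word has $w_h=0$. Missing the overwritten slot produces tag $J$, which persists and gives entry probability $y_J=0$. This is a run.
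- *It starts in $\mathsf{Back}_1(0)$ and never plays a word with a hit.* No word shown has $w_h=1$, since this would need $t\ge2$ hits. The tag stays $0$, and the entry probability is $y_0=1/t$. This is an idle episode.
- *It starts in $\mathsf{Back}_1(0)$ and plays a word with a hit at stage $h$.* This is its only hit, so that word has $w_h=1/t$. With probability $1/t$ it moves to $\mathsf{Real}_{h+1}$ and continues as in the first case. Otherwise it receives tag $h$, which persists and gives entry probability $y_h$.

The games agree in every case. ∎

### A.3 Hiding the Secret Leaf

Call $z_{h,j}$ *primary* if $j\le n_h$. A run is *primary* if it starts at $r^*$ or starts because a played word touches a primary word. Other runs are *secondary*. An *arrival* at stage $h$ is an episode that is running at that stage.

For $h\in[J+1]$, define $\mathsf F_h$ by modifying $\mathsf F_0$ at each stage $h'\le h$:

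- The $i$-th primary arrival uses $z_{h',i}$ if $i\le n_{h'}$. If $i>n_{h'}$, it uses the corresponding fresh word or corridor.
- A secondary arrival uses a uniform index in $\{n_{h'}+1,\dots,b_{h'}\}$.

A run always draws a uniform slot at a menu stage, even if it leaves the fresh word in place.

**Lemma A.3.** In each of these games, on the event of Lemma A.1(3), every stage $h$ has at most $n_h$ primary arrivals and at most $m_h$ arrivals in total.

*Proof.* Stage 1 has at most $n_1=m_1$ arrivals. An arrival at stage $h+1$ either was an arrival at stage $h$ or was caused by a hit there. The two counts are therefore at most $n_h+(\Gamma-1)n_h=n_{h+1}$ and $m_h+(\Gamma-1)b_h\le m_{h+1}$. ∎

**Lemma A.4.** The distance between $\mathsf F_0$ and $\mathsf F_{J+1}$ is at most $4/\Gamma+(J+1)\delta'$.

*Proof.* We compare $\mathsf F_{h-1}$ with $\mathsf F_h$. In $\mathsf F_{h-1}$, let the primary and secondary arrivals at stage $h$ read their indices from two independent uniform sequences $(\iota_i)$ and $(\iota_i')$.

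Let $\mathcal D$ be the event that $\iota_1,\dots,\iota_{n_h}$ are distinct and that none of them occurs among $\iota'_1,\dots,\iota'_{m_h}$. Then

$$\Pr(\mathcal D^c)\le\frac{n_h(n_h+m_h)}{b_h}\le2\Gamma^{4-5h}.$$

Condition on $\mathcal D$, and renumber the stage-$h$ secrets so that $\iota_i$ becomes $i$ for $i\le n_h$. The secrets remain independent and uniform. The first $m_h$ secondary indices become independent and uniform on $\{n_h+1,\dots,b_h\}$.

Renumbering does not change whether a word touches some secret word. It may change whether a run starting at stage $h+1$ is primary, but both games ignore that status after stage $h$.

The conditioned game can therefore be coupled to agree with $\mathsf F_h$ unless $\mathsf F_h$ exceeds a bound of Lemma A.3. The distance between $\mathsf F_{h-1}$ and $\mathsf F_h$ is at most $2\Gamma^{4-5h}+\delta'$. Sum over $h$. ∎

**Lemma A.5.** The game $\mathsf F_{J+1}$ is within distance $(J+1)\delta$ of a game in which the learner's observations are independent of $r^*$.

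*Proof.* For $0\le h\le J+1$, let $\mathsf B_h$ be $\mathsf F_{J+1}$ with two changes at the stages after $h$. Touches of primary words are ignored, and primary runs use fresh words or corridors. Thus $\mathsf B_{J+1}=\mathsf F_{J+1}$.

For $h\le J$, consider a primary run that starts at stage $h+1$ in $\mathsf B_h$. Its $J-h$ slots are uniform and independent of the menus shown. Whatever the learner does, it matches them all with probability $A^{h-J}$. Hence

$$\text{a primary run from stage }h+1\text{ is equivalent to coasting with parameter }A^{h-J}.\tag{3}$$

We pass from $\mathsf B_h$ to $\mathsf B_{h-1}$ in two steps.

*Step 1: ignore touches of primary words at stage $h$.* This step is needed only for $h\le J$. By (3) and (1), such a touch is equivalent to coasting with parameter exactly $1/t$. Coasting with parameter $1/t$ and ignoring the touch give the same episode unless it has a second hit. By Lemma A.1(1), this step costs at most $\delta$.

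*Step 2: replace the primary secrets of stage $h$ by fresh objects.* After Step 1, each $z_{h,i}$ with $i\le n_h$ is used at most once, by the $i$-th primary arrival. It is uniform and independent of everything before that use. The fresh object it replaces is also uniform and otherwise unused. Exchanging the two leaves the law of the outcome unchanged.

In $\mathsf B_0$, statement (3) shows that an episode started by $r^*$ is equivalent to coasting with parameter $A^{-J}=1/t$. Letting these episodes start idle costs at most $\delta$, by Lemma A.1(2). The resulting game does not use $r^*$. ∎

In this last game, $r^*$ is played $K_0/D=t$ times in expectation. Markov's inequality and Lemmas A.4 and A.5 give

$$\Pr_{\mathsf F_0}(r^*\text{ is played more than }n_1\text{ times})\le\frac{t+4}{\Gamma}+(J+1)(\delta+\delta').\tag{4}$$

### A.4 Bounding the Probability of Passing a Corridor

**Lemma A.6.** In $\mathsf F_0$, the learner passes some corridor with probability at most $\delta'+(b^2+32)/D$.

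*Proof.* We first bound the number of visits. Episodes that are not running enter corridor $i$ at most $|\{k:X_{k,J+1}=i,\ \xi_k\le2/t\}|$ times. This count is binomial with mean at most $2$.

Except with probability $\delta'$, there are at most $m_{J+1}\le b$ arrivals at stage $J+1$. Draw the first $b$ indices for these arrivals in advance. The number of occurrences of each index is binomial with mean $1$. Except with probability $b^2/D$, distinct indices name distinct corridors.

Let $v=\lceil2\log_2D\rceil$. A binomial variable $Z$ with mean at most $2$ satisfies

$$\Pr(Z\ge v)\le2^{-v}\,\mathbb E\,2^Z\le e^2/D^2.$$

There are at most $2D$ such counts. Thus, except with probability $\delta'+(b^2+16)/D$, every corridor has at most $2v$ visits.

Now fix a corridor $i$ and all randomness other than $c_i$. Call a step in this corridor *new* if the learner has never advanced beyond its depth there. The result of any other step is determined by the past. The whole interaction is therefore determined by the successes and failures of the new steps.

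Passing within $2v$ visits produces a sequence with $L$ successes and fewer than $2v$ failures, and this sequence determines $c_i$. There are at most $\binom{L+2v}{L}$ such sequences. The probability of passing within $2v$ visits is therefore at most

$$\binom{L+2v}{L}A^{-L}\le4^{2v}\Big(\frac4{3A}\Big)^L\le16D^8A^{-L/2}=\frac{16}{D^2}.$$

Here we used $\binom{L+2v}{L}(3/4)^L(1/4)^{2v}\le1$ and $4/3\le\sqrt A$. A union bound over the $D$ corridors finishes the proof. ∎

*Proof of Lemma 3.4.* Combining Lemma A.2, inequality (4) and Lemma A.6 gives

$$\Pr(\mathcal E)\le(J+2)\delta'+\frac{t+4}{\Gamma}+(J+3)\delta+\frac1b+\frac{b^2+32}{D}.$$

The first term is at most $3t^{-6}$, and the others sum to at most $t^{-6}$. Since $t\ge2$, the total is less than $1/8$. ∎

## B Omitted Proofs in Section 4 (Upper Bounds)

**Part 1.** We combine EXP4 (Auer et al., 2002) with the trajectory reuse of Kearns et al. (1999).

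The optimal Q-function for the average loss is linear, with parameters of norm at most $\sqrt dH$. Take a $1/K$-net of this ball in each layer, and let $\Pi_0$ be the deterministic policies that are greedy for points of the nets. Then $\log|\Pi_0|=\tilde O(dH)$, and some member of $\Pi_0$ has total loss within $2H$ of the optimum.

Run exponential weights on $\Pi_0$ with learning rate $\eta$. For a trajectory $\omega$, let $p_k(\omega)$ be the total weight of the policies that agree with its actions, and let $P(\omega)$ be the product of its transition probabilities. The trajectory occurs with probability $P(\omega)p_k(\omega)$, and $\sum_\omega P(\omega)=A^H$.

Estimate the loss of $\pi$ by the observed total loss times $\mathbb 1[\pi\text{ agrees with }\omega]/p_k(\omega)$. This estimate is nonnegative and unbiased. Its second moment, averaged over the weights, is at most $H^2A^H$. The regret is thus at most $\log|\Pi_0|/\eta+\eta KH^2A^H+2H$. Optimizing $\eta$ proves the claim. ∎

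**Part 2.** We follow Lattimore et al. (2020) and use the following result (Todd, 2016). Any finite set of vectors in $\mathbb R^d$ has a distribution $\rho$, supported on $\tilde O(d)$ of them, such that every vector $\phi$ in the set lies in the range of $G=\mathbb E_\rho[\phi\phi^\top]$ and satisfies $\phi^\top G^\dagger\phi\le2d$.

Construct $\hat\pi$ backward. In layer $h$, take such a $\rho$ for the layer's features. From each support point $(s,a)$, simulate $\lceil n\rho(s,a)\rceil$ rollouts of the already constructed part of $\hat\pi$. Fit least squares and act greedily.

Given the later layers, the error in $Q^{\hat\pi}$ at a fixed pair is sub-Gaussian with variance proxy $H^2d/(2n)$. At a fixed state, the expected maximum error over actions is at most $H\sqrt{d\log(2A)/n}$. The performance difference lemma, with states drawn from an optimal policy, bounds the expected suboptimality by $2H^2\sqrt{d\log(2A)/n}$. The procedure uses $H^2(n+\tilde O(d))$ calls. Take $n=\lceil4dH^4\log(2A)/\epsilon^2\rceil$. ∎

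**Part 3.** We use a variant of optimistic natural policy gradient (Liu et al., 2023). Run $T$ rounds, starting from the uniform policy. In round $i$, collect a separate batch of $n$ episodes from $\pi_i$ for each layer $h$. Let $\Lambda_h$ be that batch's feature Gram matrix in layer $h$.

Call $(s,a)$ *covered* if its feature lies in the range of $\Lambda_h$ and satisfies $\phi^\top\Lambda_h^\dagger\phi\le\kappa$, where $\kappa\le1$. Working backward, define $\hat Q_i$ on covered pairs by least squares with target $\ell(s,a)+\hat V_i(s')$, clipped to $[0,H-h+1]$. Set $\hat Q_i=0$ elsewhere, and let $\hat V_i(s)=\sum_a\pi_i(a|s)\hat Q_i(s,a)$. Update each state by exponential weights on $\hat Q_i$.

Let $\Delta_i(s,a)=\ell(s,a)+\mathbb E[\hat V_i(s')\mid s,a]-\hat Q_i(s,a)$. Telescoping gives

$$V^{\pi_i}(s_1)-V^{\pi^*}(s_1)=\sum_h\Big(\mathbb E_{\pi_i}\Delta_i(s_h,a_h)-\mathbb E_{\pi^*}\Delta_i(s_h,a_h)+\mathbb E_{\pi^*}\big\langle(\pi_i-\pi^*)(\cdot|s_h),\hat Q_i(s_h,\cdot)\big\rangle\Big).$$

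In a linear MDP the regression is well specified. Given the batch's features, a covered pair has $\mathbb E|\Delta_i|\le H\sqrt\kappa$. An uncovered pair has $0\le\Delta_i\le H$.

Among $n+1$ exchangeable feature vectors, the leverage scores sum to at most $d$. A vector not covered by the other $n$ has leverage at least $\kappa/2$. Hence a new pair drawn from $\pi_i$ is uncovered with probability at most $2d/(\kappa n)$.

Exponential weights has regret at most $H\sqrt{T\log A}$ at each state. A uniformly chosen $\pi_i$ therefore has expected suboptimality at most

$$H^2\Big(2\sqrt\kappa+\frac{2d}{\kappa n}+\sqrt{\frac{\log A}{T}}\Big).$$

Taking $\kappa=\epsilon^2/(36H^4)$, $n=\Theta(dH^6/\epsilon^3)$ and $T=\Theta(H^4\log A/\epsilon^2)$ makes this at most $\epsilon$, using $nHT$ episodes. ∎
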